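# An Area Law for the Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many Dirac masses does total variation minimization need, in the worst case, to match prescribed Fourier coefficients? On the two-dimensional torus, we show that this number is at most the area of the frequency polygon, unless that polygon is thin. For the ideal low-pass filter with cutoff $f_c\ge2$ it is exactly $4f_c^2$, whereas the representer theorem gives $(2f_c+1)^2$. The corresponding volume bound fails in every higher dimension. In dimension three, the representer theorem is sharp up to nine atoms as soon as $f_c\ge3$.

&nbsp;

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\Lambda=-\Lambda$ be a finite subset of $\mathbb Z^d$, and let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $\Lambda$. The Fourier coefficients on $\Lambda$ of a real Radon measure $m$ amount to $M=\#\Lambda$ real measurements, which we encode by the linear form $\Phi m:\eta\mapsto\int\eta\,dm$ on $\mathcal T$. The *Basis Pursuit for measures* [dCG12, CFG14] reads

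$$\min_{m\in\mathcal M(\mathbb T^d)}|m|(\mathbb T^d)\quad\text{s.t.}\quad\Phi m=y.\tag{$\mathcal P$}$$

We denote by $N(\Lambda)$ the least integer such that, for every $y$, some solution to $(\mathcal P)$ has at most $N(\Lambda)$ atoms.

Representer theorems give $N(\Lambda)\le M$. To test their optimality, Duval [Duv21, Sec. 4.4] examines $\Lambda=\{-f_c,\dots,f_c\}$, where a Dirac comb shows that $N(\Lambda)=2f_c$. This number can be read in two ways. It is the *number of measurements* minus one, and it is also the *length of the band* $[-f_c,f_c]$. In dimension $d$ the two readings differ by a term of order $f_c^{d-1}$, and we ask which one survives. For $\Lambda=\{-f_c,\dots,f_c\}^d$, the answer depends on $d$.

| dimension | worst-case number of atoms $N$ | gap $M-N$ |
|---|---|---|
| $d=1$ (known) | $2f_c$ | $1$ |
| $d=2$, $f_c\ge2$ | $(2f_c)^2$ | $4f_c+1$ |
| $d=3$, $f_c\ge3$ | at least $(2f_c+1)^3-9$ | at most $9$ |

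## 1. Related works and main theorem

### 1.1. Counting atoms.

The bound $N\le M$ goes back to [Zuh48, FJ75], and it is a special case of the convex representer theorems of [BCC+19, BC20, Duv21]. On the circle, the bound $2f_c$ is proved by Condat [Con20] (see also [DDF22]). He observed that two close opposite spikes produce a comb which attains it, and a proof is given in [Duv21]. For $d\ge2$ the solutions may charge curves or hypersurfaces [BL20], so the one-dimensional root counting does not apply. To our knowledge, the value of $N$ for the low-pass filter was not known in any dimension $d\ge2$.

The closest results concern *nonnegative* measures with prescribed polynomial moments. Riener and Schweighofer [RS18] bound the number of atoms in the plane, treating isolated zeros by Petrovsky's inequality and curves by Bézout's theorem. Further bounds are given in [dDS18, dDK21], and the case of curves is refined in [BBS24, RT25].

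We borrow three ideas from those works: removing an atom so as to reach the boundary of a cone, treating curves and isolated points separately, and deriving lower bounds from the rank of a finite zero set. Counting extrema by combining an intersection bound with the Poincaré index is classical too (see [DKM+93]). The main difficulty here is to combine these counts without losing a single atom.

### 1.2. Main theorem.

We write $|P|$ for the area of a polygon $P$. We call $P$ *thin* if it lies in a strip $\{k:|\xi\cdot k|\le1\}$ with $\xi\in\mathbb Z^2\setminus\{0\}$.

**Theorem 1.** *Let $\Lambda=-\Lambda\subset\mathbb Z^2$ be finite, and assume that $P=\operatorname{conv}\Lambda$ has nonempty interior. Then*

$$N(\Lambda)\le\begin{cases}|P|&\text{if $P$ is not thin,}\\|P|+1&\text{otherwise.}\end{cases}\tag{1}$$

*If, moreover, $\Lambda=P\cap\mathbb Z^2$ and $P$ is a parallelogram or an affinely regular hexagon, then $N(\Lambda)\ge|P|$.*

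**Corollary 1.** *For $\Lambda=\{-f_c,\dots,f_c\}^2$, we have $N(\Lambda)=4f_c^2$ if $f_c\ge2$, and $N(\Lambda)=5$ if $f_c=1$.*

*Remark 1.* $N(\Lambda)$ is also the least integer such that every measure can be replaced with one having at most $N(\Lambda)$ atoms, the same measurements and no larger total variation. Hence $N(\Lambda)$ is nondecreasing in $\Lambda$. For the same reason, (1) applies to $\min_m|m|(\mathbb T^2)+f(\Phi m)$ for any fidelity term $f$, whenever a minimizer exists.

*Remark 2.* Theorem 1 concerns a sparsest solution, and it cannot be extended to all the extreme points of the solution set. In the setting of Corollary 1, the uniform measure on a regular grid with $(2f_c+1)^2$ nodes is such an extreme point.

## 2. Proof of the main result

### 2.1. Reminder on certificates and Newton polygons.

*Certificates.* Let $y\ne0$. By the Hahn–Banach theorem, the value of $(\mathcal P)$ is $\max\{y(\eta):\eta\in\mathcal T,\ \|\eta\|_\infty\le1\}$. A maximizer $\eta$ is called a *certificate*, and $Z=\{|\eta|=1\}$ is its *contact set*. The solutions to $(\mathcal P)$ are the measures $\eta\mu$ such that $\mu\ge0$ is supported in $Z$ and $\Phi(\eta\mu)=y$.

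Given $\eta\in\mathcal T$ of norm one and a closed set $Y\subseteq Z$, let

$$\mathcal K(Y)=\{\Phi(\eta\mu):\mu\ge0,\ \operatorname{supp}\mu\subseteq Y\}.$$

This cone is generated by the vectors $\eta(x)\Phi\delta_x$, $x\in Y$. They form a compact set and all take the value $1$ at $\eta$, so $\mathcal K(Y)$ is closed and pointed. Its dimension is that of the space of restrictions $\mathcal T|_Y$, and $\eta$ is a certificate for each of its nonzero elements.

**Lemma 1.** *If $Z$ is finite, then $N(\Lambda)\ge\dim\mathcal T|_Z$.*

*Proof.* The finitely many cones $\mathcal K(Y)$ with $\#Y<\dim\mathcal T|_Z$ cannot cover $\mathcal K(Z)$. ∎

**Lemma 2.** *Let $Y\subseteq Z$ be closed, $x_0\in Y$ and $y\in\mathcal K(Y)$. There exist $t\ge0$ and $g\in\mathcal T$ such that $\eta g\ge0$ on $Y$, $g|_Y\ne0$, and*

$$y-t\,\eta(x_0)\Phi\delta_{x_0}\in\mathcal K(Y\cap\{g=0\}).$$

*Moreover, $t=0$ or $g(x_0)\ne0$.*

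*Proof.* If $y$ is on the relative boundary of $\mathcal K(Y)$, take $t=0$. Otherwise take the largest $t$ for which the left-hand side is in $\mathcal K(Y)$. In both cases we reach the relative boundary, and we let $g$ be a nontrivial supporting functional there. In the second case $y(g)>0$, so $g(x_0)\ne0$. ∎

*Newton polygons.* The Newton polygon of a trigonometric polynomial is the convex hull of its frequencies. It is additive under products, and it is symmetric about $0$ if the polynomial is real. We use the mixed area

$$\langle A,B\rangle=|A+B|-|A|-|B|.$$

It is symmetric, translation invariant, nondecreasing and additive in each argument, and $\langle A,A\rangle=2|A|$. It takes integer values on lattice polygons. For a segment, $\langle[0,u],B\rangle$ is the length of the interval $\det(u,B)$.

*Bernstein's theorem* [Ber75] states that two Laurent polynomials with Newton polygons $A$ and $B$ have at most $\langle A,B\rangle$ isolated common zeros in $(\mathbb C^*)^2$, counted with multiplicity. We identify $\mathbb T^2$ with $\{|z_1|=|z_2|=1\}$.

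By Remark 1, we may assume that $\Lambda=P\cap\mathbb Z^2$. Note that $|P|$ is an integer, by Pick's formula and the symmetry of $P$. Changes of variables in $GL_2(\mathbb Z)$ preserve $N$, areas and thinness. We fix $y\neq0$ and a certificate $\eta$, and we argue according to the dimension of its Newton polygon $P_\eta\subseteq P$.

### 2.2. Certificates which depend on two variables.

We assume that $P_\eta$ has nonempty interior, and we construct a solution with at most $|P|$ atoms.

A *contact curve* is an irreducible algebraic curve $C\subset(\mathbb C^*)^2$ which meets $Z$ in an infinite set. On such a curve, $\eta$ is identically $1$ or $-1$, and $\nabla\eta$ vanishes. Contact curves are components of $\{\eta^2=1\}$. Hence there are finitely many of them, and they cover $Z$ except for finitely many isolated points.

Let $F$ be an irreducible equation of a contact curve $C$. The Laurent polynomial $\overline{F(1/\bar z)}$ is irreducible and vanishes on $C$, so it equals $\lambda z^{-k}F(z)$ with $|\lambda|=1$. Therefore

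$$f_C(x)=\lambda^{1/2}e^{-ik\cdot x/2}F(e^{ix})$$

is real on $\mathbb R^2$, with frequencies in $\frac12\mathbb Z^2$. With $f=\prod_Cf_C$, we may write

$$\nabla\eta=fW,$$

where $W$ is a real trigonometric vector field with frequencies in $\frac12\mathbb Z^2$.

Let $Q$ be the Newton polygon of $f$, and let $R$ be the convex hull of the frequencies of $W$. Both are symmetric about $0$ and are translates of (possibly degenerate) lattice polygons. Taking the scalar product of $\nabla\eta=fW$ with a generic vector, we get

$$P_\eta=Q+R.\tag{2}$$

**Lemma 3.** *The polygon $R$ has nonempty interior.*

*Proof.* Otherwise, after a change of variables, $W$ depends on $x_1$ only. We have $W_2\,\partial_1\eta=W_1\,\partial_2\eta$, and $W_2\not\equiv0$ because $\partial_2\eta\not\equiv0$. Write $\eta=\sum_kA_k(x_1)e^{ikx_2}$ and pick $k\ne0$ with $A_k\not\equiv0$. Then $W_2A_k'=ikW_1A_k$.

Since $W$ is real, $|A_k|$ is constant, so $A_k$ is a multiple of some $e^{ilx_1}$. Thus $lW_2=kW_1$, that is, $l\,\partial_2\eta=k\,\partial_1\eta$. This puts $P_\eta$ in a line, a contradiction. ∎

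**Lemma 4.** *At most $|R|$ points of $Z$ lie on no contact curve.*

*Proof.* Such a point is isolated in $Z$. As $\eta$ has finitely many critical values, it is an isolated critical point. It is also a local extremum, so $\nabla\eta$ has index $+1$ there (see [Ama82] for minima; in the plane, changing the sign of a field preserves its index). Since $f\ne0$ at that point, $W$ has index $+1$ too.

Each such point thus gives four isolated zeros of index $+1$ of the field $x\mapsto W(2x)$ on $\mathbb T^2$. Subtract a small regular value from this field. The new field has frequencies in $2R$ and nondegenerate zeros, so it has at most $\langle2R,2R\rangle=8|R|$ zeros by Bernstein's theorem. By the Poincaré–Hopf theorem, exactly half of them have index $+1$. At least one of those lies near each former zero of index $+1$, and the claim follows. ∎

We now get rid of the curves. Start from $Y=Z$, and call a contact curve $C$ *active* as long as $C\cap\mathbb T^2\subseteq Y$. While some curve is active, apply Lemma 2 with $x_0$ on an active curve, subtract the resulting atom from $y$, and replace $Y$ with $Y\cap\{g=0\}$. The process stops, because $\dim\mathcal T|_Y$ decreases at each step.

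An active curve $C$ stays active if and only if $f_C$ divides $g$. Otherwise we say that it is *removed*. Let $r$ be the number of steps which remove at least one curve. By the last assertion of Lemma 2, at most $r$ nonzero atoms are subtracted. Let $Q_i$ be the sum of the Newton polygons of the $f_C$ removed at the $i$-th of those steps, so that $Q=Q_1+\dots+Q_r$.

**Lemma 5.** *The number of points of the final set $Y$ which lie on a contact curve is at most*

$$\frac12\Big(\langle Q,P\rangle-\sum_{i<j}\langle Q_i,Q_j\rangle\Big).$$

*Proof.* Assign each such point $x$ to a curve $C$ which is removed last among the contact curves through $x$. Say that this happens at the $i$-th removal step, with the polynomial $g$. Write $g=\tilde g\prod f_{C'}$, where the product is over the curves which stay active. None of them contains $x$, so $\tilde g(x)=0$.

The intersection multiplicity of $f_C$ and $\tilde g$ at $x$ is at least $2$. This is clear if $C$ is singular at $x$. Otherwise $C\cap\mathbb T^2$ is a smooth arc near $x$. On that arc $\eta$ is constant and $\eta g\ge0$, so $g$ vanishes to even order at $x$, and so does $\tilde g$.

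As $f_C$ does not divide $\tilde g$, their common zeros are isolated. Summing Bernstein's bound over the curves removed at this step, we find that at most $\frac12\big(\langle Q_i,P\rangle-\sum_{j>i}\langle Q_i,Q_j\rangle\big)$ points are assigned to them. It remains to sum over $i$. ∎

The next inequality compensates for the $r$ subtracted atoms.

**Lemma 6.** $\displaystyle\langle Q,R\rangle+\sum_{i<j}\langle Q_i,Q_j\rangle\ge2r-1$.

*Proof.* Each $Q_i$ is symmetric and is not a point, so it is a translate of a nonempty sum of primitive lattice segments. By Lemma 3, each of those segments contributes at least $1$ to $\langle Q_i,R\rangle$. In particular $\langle Q,R\rangle\ge r$, and we are done if $\langle Q_i,R\rangle\ge2$ for all $i$.

Otherwise, some $Q_i$ is a translate of a primitive segment $[0,u]$, and the width $\omega=\langle[0,u],\cdot\rangle$ satisfies $\omega(R)=1$. The width $\omega(P_\eta)$ is even, since $P_\eta$ is a lattice polygon symmetric about $0$. By (2), $b=\omega(Q)$ is odd, hence $b\ge1$.

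Let $a\ge1$ be the number of indices $i$ with $\omega(Q_i)=0$. Then $a+b\ge r$. Each of these $a$ polygons is a translate of a positive integer multiple of $[0,u]$, so

$$\sum_{i<j}\langle Q_i,Q_j\rangle\ge ab\ge a+b-1\ge r-1.\qquad∎$$

We have obtained a solution made of the subtracted atoms and of a measure on the final set $Y$. By Lemmas 4, 5 and 6 and by (2), its number $\nu$ of atoms satisfies

$$\begin{aligned}2\nu&\le2r+\langle R,R\rangle+\langle Q,P\rangle-\sum_{i<j}\langle Q_i,Q_j\rangle\\&\le1+\langle R,Q+R\rangle+\langle Q,P\rangle\\&\le1+\langle Q+R,P\rangle\le1+2|P|.\end{aligned}$$

Since $\nu$ and $|P|$ are integers, $\nu\le|P|$.

### 2.3. Certificates which depend on one variable.

Assume now that $P_\eta$ is a segment. After a change of variables, $\eta=\eta(x_1)$ has degree $p\ge1$. Then $(\pm p,0)\in P$ and $Z=\{t_1,\dots,t_s\}\times\mathbb T$, where $s\le2p$ since the $t_j$ are zeros of $\eta'$. Let $h\ge1$ be the largest second coordinate in $P$, and let $\rho_k$ be the number of points of $\Lambda$ with second coordinate $k$.

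The solutions have the form $\sum_j\eta(t_j)\,\delta_{t_j}\otimes\mu_j$ with $\mu_j\ge0$. Write $\hat\mu(k)=\int e^{ikt}d\mu(t)$. The constraint $\Phi m=y$ consists, for each $0\le k\le h$, of $\rho_k$ complex linear equations on $(\hat\mu_j(k))_{1\le j\le s}$, whose coefficients have modulus one.

Let $\mathcal C_h\subset\mathbb R\times\mathbb C^h$ be the cone of the moment vectors $(\hat\mu(0),\dots,\hat\mu(h))$ with $\mu\ge0$. A measure representing a boundary point of $\mathcal C_h$ is supported in the zeros of a nonzero nonnegative polynomial of degree at most $h$, so it has at most $h$ atoms. By Lemma 2, every point of $\mathcal C_h$ can be represented with at most $h+1$ atoms.

The admissible $s$-tuples of moment vectors form a convex set $\mathcal F\subset\mathcal C_h^s$, which is compact since the total mass is $y(\eta)$. At an extreme point of $\mathcal F$, at most $\rho_h$ of the $s$ vectors are interior to $\mathcal C_h$. Indeed, we could otherwise perturb their moments of order $h$ in two opposite directions. Hence some solution has at most $sh+\rho_h$ atoms.

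On the other hand, $P$ contains the two trapezoids which join $[-p,p]\times\{0\}$ to its top and bottom faces. Thus $|P|\ge h(2p+\rho_h-1)$, and

$$sh+\rho_h\le|P|+1-(h-1)(\rho_h-1).$$

This proves (1) if $P$ is thin. If $P$ is not thin, then $h\ge2$, and (1) follows except when

$$\rho_h=1,\qquad s=2p,\qquad|P|=sh.$$

In that case $P$ is a parallelogram with vertices $\pm(p,0)$ and $\pm(a,h)$, and we must save one more atom. The section of $P$ at height $h-1$ has length $2p/h$, so

$$\rho_{h-1}\le2p/h+1\le2p=s.$$

Equality would force $h=2$, $p=1$ and $a$ odd. Then $P$ would be thin, with $\xi=(1,\frac{1-a}2)$. Therefore the homogeneous equations of order $h-1$ have a nonzero solution $v\in\mathbb C^s$.

Fix a point of $\mathcal F$. Consider the points of $\mathcal F$ obtained from it by keeping the moments of order at most $h-2$, adding $\tau v$ ($\tau\in\mathbb R$) to those of order $h-1$, and changing those of order $h$ in any admissible way. Among the points which maximize $\tau$, choose an extreme one. As above, at most one of its $s$ vectors is interior to $\mathcal C_h$. If none is, $sh$ atoms suffice. So assume that the first one is.

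We claim that the truncation at order $h-1$ of one of the other vectors lies on the boundary of $\mathcal C_{h-1}$. Suppose not. Then, for each $j\ge2$, the truncation can be shifted by a small positive multiple of $v_j$ in its last entry and lifted back to $\mathcal C_h$. By convexity, for small $\varepsilon>0$, we can add $\varepsilon v_j$ to the moment of order $h-1$ and stay in $\mathcal C_h$, changing the moment of order $h$ by $O(\varepsilon)$. The first vector is interior, so it can take its own shift and also restore the single equation of order $h$. This contradicts the maximality of $\tau$.

Hence one of the measures has at most $h-1$ atoms, and the total is at most

$$(h+1)+(h-1)+(s-2)h=|P|.$$

### 2.4. Conclusion of the proof of Theorem 1.

*Constant certificates.* Let $N_0$ be the right-hand side of (1). Up to a change of sign, the remaining case is $\eta=1$. By Lemma 2, $y=\Phi(t\delta_{x_0}+\mu)$, where $\mu\ge0$ is supported in the zeros of some nonzero $g\in\mathcal T$ with $g\ge0$. We may assume that $\mu\ne0$, so that $g$ is not constant.

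Let $x_1$ be a maximizer of $g$ and let $\tau>0$. The measure $\mu-\tau\delta_{x_1}$ solves $(\mathcal P)$ for its own data, with the nonconstant certificate $1-2g/g(x_1)$. By Sections 2.2 and 2.3, that problem has a solution $m_\tau$ with at most $N_0$ atoms.

Since $0\in\Lambda$, the measures $m_\tau$ and $\mu-\tau\delta_{x_1}$ have the same total mass, as well as the same total variation. The negative part of $m_\tau$ thus has mass exactly $\tau$, and its positive part has at most $N_0-1$ atoms. Letting $\tau\to0$ along a subsequence, we get a nonnegative measure with at most $N_0-1$ atoms and the same measurements as $\mu$. Adding $t\delta_{x_0}$ proves (1).

*Lower bounds.* If $P$ has vertices $\pm u,\pm v$, take

$$\eta=\tfrac12\big(\cos(u\cdot x)+\cos(v\cdot x)\big),\qquad\Gamma=\mathbb Z(u+v)+\mathbb Z(u-v).$$

If $P$ has vertices $\pm u,\pm v,\pm(u+v)$, take

$$\eta=\tfrac29\big|1+e^{iu\cdot x}+e^{-iv\cdot x}\big|^2-1,\qquad\Gamma=\mathbb Z(u-v)+\mathbb Z(u+2v).$$

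In both cases $\|\eta\|_\infty=1$. The contact set is given by $u\cdot x=v\cdot x\in\{0,\pi\}$ in the first case, and by $u\cdot x=v\cdot x\in\{0,\pm2\pi/3\}$ in the second. So $Z$ is the annihilator of $\Gamma$, a group of order $[\mathbb Z^2:\Gamma]=|P|$.

The translates of $P$ by $\Gamma$ tile the plane, so $\Lambda$ meets every class modulo $\Gamma$. Every character of $Z$ is thus the restriction of some $e^{ik\cdot x}$ with $k\in\Lambda$. Hence $\dim\mathcal T|_Z=|P|$, and Lemma 1 applies. ∎

### 2.5. Proof of Corollary 1.

For $f_c\ge2$ the square is not thin, and Theorem 1 gives the result. For $f_c=1$ it gives $N\le5$.

For the converse, let $\mu_j$ be the uniform probability measure on the circle $\{x_1+x_2=j\pi\}$, for $j=0,1$, and let $y=\Phi(\mu_0-\frac12\mu_1)$. A certificate is $\cos(x_1+x_2)$. Every solution is therefore $\nu_0-\nu_1$, where $\nu_j\ge0$ lives on the $j$-th circle, which we parametrize by $x_1$. The frequencies $(0,0)$, $(1,1)$, $(1,0)$, $(0,-1)$ and $(1,-1)$ give

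$$\hat\nu_0(0)=1,\quad\hat\nu_1(0)=\tfrac12,\quad\hat\nu_0(1)=\hat\nu_1(1)=0,\quad\hat\nu_0(2)=-\hat\nu_1(2).$$

So each $\nu_j$ has at least two points in its support. If $\nu_0$ had only two, they would be antipodal, and then $1=|\hat\nu_0(2)|=|\hat\nu_1(2)|\le\frac12$. Hence five atoms are needed. ∎

## 3. Beyond dimension two

One might expect Corollary 1 to extend as $N=(2f_c)^d$. This is false for every $d\ge3$.

**Theorem 2.** *Let $d\ge3$, $f_c\ge1$ and $\Lambda=\{-f_c,\dots,f_c\}^d$. Then*

$$N(\Lambda)\ge2(2f_c)^d-(2f_c-1)^d.\tag{3}$$

*In particular $N(\Lambda)>(2f_c)^d$, and $M-N(\Lambda)=O(f_c^{d-2})$ for fixed $d$. If, moreover, $d=3$ and $f_c\ge3$, then*

$$M-9\le N(\Lambda)\le M.\tag{4}$$

### 3.1. A body-centered comb.

Write $n=f_c$, $c_i=\cos nx_i$ and $s_i=\sin nx_i$. Let $G=\{t\in\mathbb T:\sin nt=0\}$, and set

$$A=G^d,\qquad B=\big(G+\tfrac\pi{2n}\big)^d,\qquad\eta_0=c_1\cdots c_d+s_1\cdots s_d.$$

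For distinct $i,j,l$, we have

$$|\eta_0|\le\max(|c_i|,|s_i|)\,\big(|c_jc_l|+|s_js_l|\big)\le\max(|c_i|,|s_i|)\le1.$$

At a contact point, each $i$ thus satisfies $c_i=0$ or $s_i=0$. If both cases occur then $\eta_0=0$. Hence $Z=A\cup B$. We write $\sigma=\eta_0|_Z\in\{\pm1\}$.

Let $\mathcal U(A)$ be the space of the sums $\sum_i\phi_i$ on $A$, where $\phi_i$ does not depend on $x_i$, and define $\mathcal U(B)$ likewise. These spaces have dimension $(2n)^d-(2n-1)^d$.

In one variable, restriction to $G$ maps the polynomials of degree at most $n$ onto $\mathbb R^G$, with kernel $\mathbb R\sin nt$. By tensorization, $\mathcal T|_A=\mathbb R^A$, and $w\in\mathcal T$ vanishes on $A$ if and only if $w=\sum_is_iu_i$ with $u_i\in\mathcal T$ independent of $x_i$. This gives the following facts, which also hold with $A$ and $B$ exchanged.

- **(a)** $\{\sigma w|_B:w\in\mathcal T,\ w|_A=0\}=\mathcal U(B)$.
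- **(b)** If $w|_A=0$, then $\sigma\,\partial_iw|_A$ does not depend on $x_i$. So if $w$ and $w'$ vanish on $A$, then $\nabla w\cdot\nabla w'|_A\in\mathcal U(A)$.

By (a), $\dim\mathcal T|_Z=2(2n)^d-(2n-1)^d$, and Lemma 1 yields (3).

### 3.2. Deforming the comb.

From now on, $d=3$ and $n\ge3$, so that $\dim\mathcal T|_Z=M-12n$. To recover the missing dimensions, we give up some contact points and move the others.

At each $x\in Z$, the Hessian of $\sigma(x)\eta_0$ is $-n^2I$. For small $w\in\mathcal T$, the function $\sigma(x)(\eta_0+w)$ thus has a unique maximizer $\xi_x(w)$ near $x$, with value $h_x(w)$. Both depend smoothly on $w$, and

$$h_x(w)=1+\sigma(x)w(x)+\frac{|\nabla w(x)|^2}{2n^2}+O(\|w\|^3),\qquad dh_x(w)=\sigma(x)\,\Phi\delta_{\xi_x(w)}.\tag{5}$$

If $w$ is small and $h_x(w)\le1$ for all $x\in Z$, then $\|\eta_0+w\|_\infty\le1$ and the contact set is $\{\xi_x(w):h_x(w)=1\}$. By Lemma 1, $N(\Lambda)$ is then at least the rank of the differentials of the active constraints. The next lemma produces points where that rank is large.

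**Lemma 7.** *Let $(H_i)$ be finitely many affine functions on a finite-dimensional space $V$. Assume that their linear parts have rank $r$ and are all negative at some vector $e$. Let $H_i^\varepsilon\to H_i$ in $C^1_{\mathrm{loc}}(V)$ as $\varepsilon\to0$. Then, for small $\varepsilon$, there are points $v_\varepsilon$ in a bounded set such that $H^\varepsilon_i(v_\varepsilon)\le0$ for all $i$, and the differentials of the constraints active at $v_\varepsilon$ have rank at least $r$.*

*Proof.* Restricting to a complement of the common kernel of the linear parts, we may assume that $\dim V=r$. The polyhedron $\{H_i\le0\ \forall i\}$ is nonempty and contains no line, so it has a vertex $v$. Choose a linear form $\lambda$ in the interior of the normal cone at $v$, outside the span of any $r-1$ of the linear parts.

Let $v_\varepsilon$ maximize $\lambda$ under the constraints $H_i^\varepsilon\le0$ in the closed unit ball around $v$. For each small $t>0$, the point $v+te$ is feasible once $\varepsilon$ is small. It follows that $v_\varepsilon\to v$.

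The numbers $dH_i^\varepsilon(v_\varepsilon)e$ are negative and bounded away from $0$, so the Karush–Kuhn–Tucker conditions hold: $\lambda$ is a nonnegative combination of active differentials. By Carathéodory's theorem, these may be taken independent. Evaluating at $e$ shows that the coefficients are bounded. If fewer than $r$ terms were used along a sequence $\varepsilon\to0$, the limit would contradict the choice of $\lambda$. ∎

For $p\in\{0,\pi\}$, let

$$\ell_p(t)=\frac1{2n}\sin(nt)\cot\frac{t-p}2,$$

a trigonometric polynomial of degree $n$. On $G$, the function $\cos(nt)\ell_p(t)$ is the indicator $\mathbf 1_p$ of $p$. With $(i,j,l)$ ranging over the cyclic permutations of $(1,2,3)$, define

$$g=\sum_{\mathrm{cyc}}\ell_0(x_i)\,\ell_\pi(x_j)\,c_l,\qquad D_l=\{x\in A:x_i=0,\ x_j=\pi\}.$$

The three grid lines $D_l$ are disjoint. Let $D$ be their union and $S=Z\setminus D$. Then $\sigma g=1$ on $D$ and $g=0$ on $S$.

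Let $K$ be the space of the polynomials

$$k=\sum_{\{i,j,l\}=\{1,2,3\}}s_i\,c_j\,u_{il}(x_l),\qquad\deg u_{il}\le n-1,$$

where the sum is over all six permutations. They vanish on $Z$, and $\dim K=6(2n-1)$. By (a) and (b), there is a quadratic map $q:K\to\mathcal T$ such that $\sigma q(k)=|\nabla k|^2/(2n^2)$ on $Z$. For $(k,w)\in K\times\mathcal T$ and $\varepsilon>0$, set

$$w_\varepsilon=\varepsilon(k-g)+\varepsilon^2\big(w-q(k)\big).$$

For $x\in D$, we have $h_x(w_\varepsilon)=1-\varepsilon+O(\varepsilon^2)<1$, locally uniformly in $(k,w)$. For $x\in S$, the terms of (5) which are quadratic in $k$ cancel, and

$$\frac{h_x(w_\varepsilon)-1}{\varepsilon^2}\longrightarrow\Big(\sigma w-\frac{\nabla g\cdot\nabla k}{n^2}+\frac{|\nabla g|^2}{2n^2}\Big)(x)\quad\text{in }C^1_{\mathrm{loc}}(K\times\mathcal T).$$

These limits are *affine* in $(k,w)$, and their linear parts equal $-1$ at $(0,-\eta_0)$. Lemma 7 therefore gives

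$$N(\Lambda)\ge\operatorname{rank}\Big[(k,w)\mapsto\big(\sigma w-n^{-2}\,\nabla g\cdot\nabla k\big)\big|_S\Big].\tag{6}$$

### 3.3. Conclusion of the proof of Theorem 2.

By the next lemma, the rank in (6) is at least $(M-12n-3)+6(2n-1)=M-9$. This proves (4), the upper bound being the representer theorem.

**Lemma 8.** *We have $\dim\mathcal T|_S\ge M-12n-3$. Moreover, if $k\in K$ and $w\in\mathcal T$ satisfy $\nabla g\cdot\nabla k=\sigma w$ on $S$, then $k=0$.*

*Proof.* A *box* is a product of three two-point subsets of $G$. The triple difference of a function of $\mathcal U(A)$ over a box, that is, the alternating sum of its eight values, is zero.

Let $w$ vanish on $S$. By (a), $\sigma w|_A$ belongs to $\mathcal U(A)$, and it is supported in $D$. Put $G^*=G\setminus\{0,\pi\}$ and fix $a\in G^*$. The box $\{0,a\}\times\{\pi,a\}\times\{t,t'\}$ meets $D$ only in two points of $D_3$. So $\sigma w$ is constant on $D_3$, and likewise on $D_1$ and $D_2$. Hence $\dim\mathcal T|_S\ge\dim\mathcal T|_Z-3$, which is the first claim.

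Now let $\nabla g\cdot\nabla k=\sigma w$ on $S$. By (b), $\sigma w|_B\in\mathcal U(B)$. By (a), we may subtract from $w$ a polynomial vanishing on $A$ so as to cancel it on $B$. Applying (a) again, we get $\sigma w|_A\in\mathcal U(A)$. Hence the triple differences of $\nabla g\cdot\nabla k$ vanish on all the boxes which avoid $D$.

On $G$, set $\alpha_{il}(t)=\cos(nt)u_{il}(t)$ and $\lambda_p(t)=\cos(nt)\ell_p'(t)$. On $A$ we have $\sigma\,\partial_ik=n\sum_{l\ne i}\alpha_{il}(x_l)$. It follows that, modulo $\mathcal U(A)$, the function $\frac1n\nabla g\cdot\nabla k$ equals

$$F=\sum_{\mathrm{cyc}}\Big[\lambda_0(x_i)\,\mathbf 1_\pi(x_j)\,\alpha_{il}(x_l)+\mathbf 1_0(x_i)\,\lambda_\pi(x_j)\,\alpha_{jl}(x_l)\Big].$$

On $G^*$, we have $\lambda_0(t)=\frac12\cot\frac t2$ and $\lambda_\pi(t)=-\frac12\tan\frac t2$. Since $\#G^*\ge4$, the functions $1,\lambda_0,\lambda_\pi$ are linearly independent on $G^*$.

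First, let one coordinate range over $G^*\cup\{p\}$, with $p\in\{0,\pi\}$, and the other two over $G^*$. This subgrid avoids $D$, and exactly one of the six terms of $F$ survives on it. That term is a product of three functions of one variable, two of which are nonconstant. So the third one is constant. In this way we find that each $\alpha_{il}$ is constant on $G^*$.

Next, restrict $F$ to $G^*\times G\times G$. Up to terms which do not depend on $x_1$, it is now equal to

$$\lambda_0(x_1)\,\mathbf 1_\pi(x_2)\,\alpha_{13}(x_3)+\lambda_\pi(x_1)\,\alpha_{12}(x_2)\,\mathbf 1_0(x_3).$$

This subgrid meets $D$ only where $(x_2,x_3)=(0,\pi)$. By the independence of $1,\lambda_0,\lambda_\pi$, both $\mathbf 1_\pi(x_2)\alpha_{13}(x_3)$ and $\alpha_{12}(x_2)\mathbf 1_0(x_3)$ have zero double difference over each rectangle which avoids $(0,\pi)$. The rectangles $\{\pi,a\}\times\{t,t'\}$ and $\{t,t'\}\times\{0,a\}$ show that $\alpha_{13}$ and $\alpha_{12}$ are constant on $G$.

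By cyclic symmetry, all the $\alpha_{il}$ are constant on $G$. Each $u_{il}$ is then a combination of $\cos nt$ and $\sin nt$. Its degree being less than $n$, it is zero. ∎

## 4. How sharp is the area bound?

### 4.1. Other frequency sets.

If $\Lambda=P\cap\mathbb Z^2$, Pick's formula gives

$$M-|P|=\tfrac12\#(\partial P\cap\mathbb Z^2)+1.$$

When $P$ is not thin, Theorem 1 thus saves one atom for each pair of opposite boundary frequencies, plus one. No further saving is possible for parallelograms and affinely regular hexagons. The case $f_c=1$ of Corollary 1 shows that thin polygons do require a separate bound.

We do not know whether $N(P\cap\mathbb Z^2)\ge|P|$ for every symmetric lattice polygon. For the circular aperture $\Lambda=\{k\in\mathbb Z^2:|k|\le f_c\}$ with $f_c\ge2$, inscribing a hexagon and using Remark 1 gives

$$\tfrac{3\sqrt3}2f_c^2-O(f_c)\le N(\Lambda)\le\pi f_c^2.$$

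### 4.2. Degrees of freedom.

In [Duv21, Sec. 4.4], the $2f_c+1$ measurements are informally matched with the $2f_c$ amplitudes of the comb and its global shift. In the plane, the amplitudes and shifts of a square comb account for only $4f_c^2+2$ of the $M$ parameters. One might conclude that the worst case occurs for a negligible set of data. It does not, because the rows and columns of the comb can slide.

**Proposition 1.** *Let $\Lambda=\{-f_c,\dots,f_c\}^2$ with $f_c\ge1$. For all $y$ in some nonempty open set, $(\mathcal P)$ has a unique solution, and that solution has exactly $4f_c^2$ atoms.*

The proof is given in Appendix A.

## 5. Conclusion

On the circle, the worst-case sparsity of the Basis Pursuit is both the length of the band and, up to one unit, the number of measurements. For the low-pass filter in the plane, only the first description persists: the exact answer is the area of the band. In dimension three only the second one does, with an error of at most nine atoms. We have not determined the exact value for general polygons or for $d\ge3$, nor whether $M-N$ stays bounded as $f_c\to\infty$ when $d\ge4$.

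## Appendix A. Proof of Proposition 1

We use the notation of Section 3 with $d=2$ and $\eta_0=c_1c_2$. The contact set is $Z=G^2$, formula (5) still holds, and $\mathcal T|_Z=\mathbb R^Z$. Hence, near $0$, the set

$$\mathcal W=\{w:h_x(w)=1\text{ for all }x\in Z\}$$

is a manifold of dimension $M-4n^2$. Its tangent space at $w$ consists of the polynomials which vanish at all the points $\xi_x(w)$. For $w\in\mathcal W$ and amplitudes $a_x>0$, define

$$\Psi(w,a)=\Phi\Big(\sum_{x\in Z}a_x\,\sigma(x)\,\delta_{\xi_x(w)}\Big).$$

The polynomial $\eta_0+w$ is a certificate for these data, and the vectors $\Phi\delta_{\xi_x(w)}$ are independent. So the displayed measure is the unique solution. As the domain of $\Psi$ has dimension $M$, it suffices to find a point where $d\Psi$ is injective.

Let $(k,\dot a)$ be in the kernel of $d\Psi$. Evaluating the linear form $d\Psi(k,\dot a)$ at $k$ gives

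$$\sum_xa_x\,\nabla k(\xi_x)^\top H_x^{-1}\,\nabla k(\xi_x)=0,$$

where $H_x=-\sigma(x)\nabla^2(\eta_0+w)(\xi_x)$ is positive definite. Thus $k$ and $\nabla k$ vanish at all the points $\xi_x(w)$. It remains to find $w$ for which this forces $k=0$, since $\dot a=0$ then follows by independence.

The polynomials vanishing on $Z$ are the sums $s_1u_1(x_2)+s_2u_2(x_1)$. Those whose gradient also vanishes on $Z$ are the multiples of $s_1s_2$. Since $s_2$ vanishes on $Z$, there is a curve $w(\varepsilon)=\varepsilon s_2+O(\varepsilon^2)$ in $\mathcal W$. Along it,

$$\xi_x=x+\varepsilon\,(0,c_1/n)+O(\varepsilon^2).$$

Assume that, for a sequence $\varepsilon\to0$, some $k_\varepsilon\ne0$ vanishes with its gradient at all these points. At $\varepsilon=0$, the map giving the values and gradients is injective on a complement of $\mathbb Rs_1s_2$. After normalizing and extracting a subsequence, we may therefore write $k_\varepsilon=s_1s_2+\varepsilon k_1+o(\varepsilon)$. The terms of order $\varepsilon$ give

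$$k_1=0\quad\text{and}\quad\sigma\,\partial_1k_1=-nc_1\quad\text{on }Z.$$

But $k_1|_Z=0$ implies that $\sigma\,\partial_1k_1|_Z$ does not depend on $x_1$, a contradiction. Hence $w=w(\varepsilon)$ is suitable for all small $\varepsilon\ne0$. ∎
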